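\documentclass[aps,nopacs,nokeys,11pt,twoside]{revtex4}

\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\eop}{\hfill$\square$}
\newenvironment{pf}[1][]{\noindent\textbf{Proof#1}\ \ }{\eop\medskip}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\ox}{\otimes}
\newcommand{\one}{\openone}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle#2|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\cth}{\widetilde\vartheta}
\newcommand{\calpha}{\widetilde\alpha}
\newcommand{\galpha}{\widehat\alpha}

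\begin{document}

\title{Entanglement-assisted zero-error communication \protect\\
       and a continuum of quantum Lov\'asz functions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Duan, Severini and Winter bounded the entanglement-assisted zero-error
capacity $C_{0E}$ of a non-commutative graph $S$ by the logarithm of a
quantum Lov\'asz function $\cth(S)$. Working in finite dimension, we show
that $\cth$ is one end of a family of multiplicative bounds $\cth_s$,
$0\le s\le1$, each a regularised convex programme. The other end is exactly
the best bound obtainable from no-signalling assistance. No member is
redundant: for each $s$ there are non-commutative graphs on which $\cth_s$,
and no other member, gives the capacity. In particular, the family can beat
both earlier bounds at once by an arbitrarily large factor. On classical
graphs all members equal Lov\'asz' $\vartheta$.

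As applications, we prove the sharp inequality
$C_{0E}(S)\le\log(1+\dim S^\perp)$, show that it fails for the generalised
capacity for which it was proposed, and construct pairs of channels with
$C_{0E}$ exactly one bit each whose joint capacity is arbitrarily large.
\end{abstract}

\maketitle

\section{Channels, graphs and bounds on zero-error communication}
\label{sec:intro}

A classical channel determines a graph $G$ on its input letters, two letters
being adjacent if some output can arise from both. Codes that never fail are
independent sets in the strong powers of $G$, and their best rate is
Shannon's zero-error capacity~\cite{Shannon}. Lov\'asz~\cite{Lovasz} bounded
it by $\log\vartheta(G)$, where $\vartheta$ is a multiplicative semidefinite
programme. Shared entanglement can increase both the size of a
code~\cite{CLMW} and the asymptotic rate~\cite{LMMOR}, but it cannot break
Lov\'asz' bound~\cite{Beigi,DSW}.

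Duan, Severini and Winter~\cite{DSW} derived this last fact from a theorem
about all quantum channels. If $K$ is the span of the Kraus operators of a
channel with input space $A$, the zero-error codes depend only on
$S=K^\dagger K:=\operatorname{span}\{E^\dagger F:E,F\in K\}$. The spaces
arising in this way are those $S<\cL(A)$ with $\one\in S=S^\dagger$, and are
called \emph{non-commutative graphs}. Let $S^\perp$ be the Hilbert-Schmidt
orthogonal complement, $A'$ a copy of $A$, and $\Phi=\proj{\Phi}$ with
$\ket{\Phi}=\sum_i\ket{i}\ket{i}\in A\ox A'$. The theorem says that
\begin{equation}
\label{eq:dsw}
\begin{split}
  \cth(S)&:=\sup_n\max\bigl\{\|\one+T\|:
                T\in S^\perp\ox\cL(\CC^n),\ \one+T\ge0\bigr\}\\
         &\phantom{:}=\min\bigl\{\|\tr_AY\|:Y\in S\ox\cL(A'),\ Y\ge\Phi\bigr\}
\end{split}
\end{equation}
is multiplicative under tensor products and bounds the entanglement-assisted
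zero-error capacity: $C_{0E}(S)\le\log\cth(S)$. (Logarithms are binary, and
all Hilbert spaces, including those of shared states, have finite dimension.)

A second source of bounds is the capacity $C_{0NS}(K)$ assisted by quantum
no-signalling correlations, introduced by Duan and Winter~\cite{DW}. Wang and
Duan~\cite{WD} used it to find channels with $C_{0E}<\log\cth$, and X.~Li and
Y.~Li~\cite{LiLi} recently gave a multiplicative semidefinite upper bound on
it. The most that this method can give is
\begin{equation}
\label{eq:nsbound}
  C_{0E}(S)\le C_{NS}(S):=\inf\Bigl\{\frac1n C_{0NS}(K):
                   n\ge1,\ K^\dagger K\subset S^{\ox n}\Bigr\},
\end{equation}
where $K$ ranges over Kraus spaces of channels. For general non-commutative
graphs, (\ref{eq:dsw}) and (\ref{eq:nsbound}) are the best explicit upper
bounds that we know of; those of~\cite{LPT,BTW,GL} concern the unassisted
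capacity.

Li and Zuiddam~\cite{LZ} showed that $2^{C_{0E}}$ is the pointwise minimum of
an \emph{asymptotic spectrum}, which consists of all normalised, additive,
multiplicative and monotone parameters. Their theorem does not construct
these parameters. For classical graphs, Mghirbi and Douglas~\cite{MD} found a
continuum of them lying above $\vartheta$, and Li~\cite{Li} found one that is
sometimes below $\vartheta$. Both constructions are for classical graphs.

\medskip
Here we improve the bound for quantum channels. We construct points $\cth_s$,
$0\le s\le1$, of the spectrum of non-commutative graphs, such that for all $S$
\begin{equation}
\label{eq:summary}
  C_{0E}(S)\le\inf_{0\le s\le1}\log\cth_s(S),\qquad
  \cth_0(S)=\cth(S),\qquad \log\cth_1(S)=C_{NS}(S).
\end{equation}
The new bound is thus never worse than (\ref{eq:dsw}) or (\ref{eq:nsbound}).
It can give the exact capacity, one bit, when both of these are arbitrarily
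large. The gain is confined to the non-commutative setting: on a classical
graph every $\cth_s$ equals $\vartheta$, so we do not improve on~\cite{Li}
there.

Section~\ref{sec:codes} collects what we need about codes. In
section~\ref{sec:family} we motivate and define $\cth_s$, and show that it
bounds the size of a code. Section~\ref{sec:dual} contains the main step, an
approximate duality theorem, from which we obtain multiplicativity
(Theorem~\ref{thm:main}) and the two endpoints. Section~\ref{sec:apps} gives
the separations and answers several questions of~\cite{DSW}, and
section~\ref{sec:end} lists what remains open.

\section{Zero-error codes with entanglement}
\label{sec:codes}

Following~\cite[Sec.~III]{DSW}, an entanglement-assisted code with $N$
messages for $S<\cL(A)$ consists of a state $\rho>0$ on a space $A_0$ and $N$
channels with Kraus operators $E_{mj}:A_0\to A$, such that
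\begin{equation}
\label{eq:code}
  E_{mj}\,\rho\,E_{m'k}^\dagger\in S^\perp
  \quad\text{for all } j,k \text{ and } m\ne m'.
\end{equation}
The largest $N$ is $\calpha(S)$. If $\sum_jE_{mj}^\dagger E_{mj}$ is only
required to be invertible, the largest $N$ is the generalised independence
number $\galpha(S)$. The capacities are
$C_{0E}(S)=\lim\frac1n\log\calpha(S^{\ox n})$ and
$\widehat C_{0E}(S)=\lim\frac1n\log\galpha(S^{\ox n})$. We often use that
$S^\perp$ consists of traceless operators, and that
\[
  (S_1\ox S_2)^\perp=S_1^\perp\ox\cL(A_2)+\cL(A_1)\ox S_2^\perp .
\]

Codes are special cases of Stahlke's entanglement-assisted
homomorphisms~\cite{Stahlke,LZ}. Write $S_1\le_*S_2$ if there are a state
$\rho>0$ on some $A_0$ and a channel with Kraus operators
$E_j:A_1\ox A_0\to A_2$ such that
\begin{equation}
\label{eq:hom}
  E_j\,(S_1^\perp\ox\rho)\,E_k^\dagger\subset S_2^\perp
  \quad\text{for all } j,k.
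\end{equation}
This relation is preserved by tensor powers. The noiseless classical channel
on $N$ letters has as its graph the diagonal matrices $D_N$, and a code
(\ref{eq:code}) gives $D_N\le_*S$, with Kraus operators $\bra{m}\ox E_{mj}$.

To construct codes it is convenient to absorb $\sqrt\rho$ into the $E_{mj}$.
Call a family $(\tau_m)_{m=1}^N$ of positive semidefinite operators on $A_0$
\emph{realisable in $S$} if there are $F_{mj}:A_0\to A$ with
\[
  \sum_jF_{mj}^\dagger F_{mj}=\tau_m,\qquad
  F_{mj}F_{m'k}^\dagger\in S^\perp\quad(m\ne m').
\]
We may always restrict $A_0$ to the joint support of the $\tau_m$. Hence
$\calpha(S)\ge N$ iff some constant non-zero family of $N$ operators is
realisable, and $\galpha(S)\ge N$ iff some family of $N$ positive definite
operators is. For example, a Hermitian $T\neq0$ in $S^\perp$ gives
$\calpha(S)\ge2$, as noted in~\cite{DSW}: take $F_1=|T|^{1/2}$ and
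$F_2=\operatorname{sgn}(T)|T|^{1/2}$.

\begin{lemma}
\label{lem:rules}
(a) Realisability is preserved by tensoring all members with a fixed
$\sigma\ge0$, or conjugating them by a fixed unitary.

(b) A family with mutually orthogonal supports is realisable in the
one-vertex graph $\CC$.

(c) If $(\tau_m)$ is realisable in $S$ and $(\tau_m')$ in $S'$, on the same
space, then $(\tau_m+\tau_m')$ is realisable in $S\oplus S'$.

(d) If $(\sigma_x)_x$ is realisable in $S'$, and $(\tau_{xm})_m$ in $S$ for
each $x$, then $\bigl(\sum_x\sigma_x\ox\tau_{xm}\bigr)_m$ is realisable in
$S'\ox S$. In particular, families realisable in $S$ are realisable in
$S'\ox S$.
\end{lemma}
\begin{pf}
For (a) use $F_{mj}\ox\bra{l}\sqrt\sigma$, respectively $F_{mj}U^\dagger$.
For (b) use $\bra{j}\sqrt{\tau_m}$, and for (c) the union of the two
realisations. For (d) use the products $F'_{xl}\ox F_{xmj}$. A cross term
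with $m\ne m'$ has its first factor in $S'^\perp$ if $x\ne x'$, and its
second factor in $S^\perp$ if $x=x'$. The last claim is the case of a single
$\sigma_1=1$ on $\CC$.
\end{pf}

\section{A family of quantum Lov\'asz functions}
\label{sec:family}

The proof of $\calpha\le\cth$ in~\cite{DSW} tests condition (\ref{eq:code})
on an eigenvector of $\rho$ with largest eigenvalue. We shall test it on the
state $\omega\propto\rho^{1/s}$, which concentrates on such eigenvectors as
$s\to0$. As $\rho$ is then proportional to $\omega^s$, we are led to
expressions of the form $\tr\omega^{1-s}L\omega^sL^\dagger$.

From now on $0\le s\le1$, and we set $X^0=\one$ for every $X\ge0$, singular
or not. By Lieb's theorem~\cite{Lieb}, $\tr Y^{1-s}LX^sL^\dagger$ is jointly
concave in $X,Y\ge0$ for any operator $L$. We also need its monotone form,
due to Uhlmann~\cite{Uhlmann}: for every channel $\cE$,
\begin{equation}
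\label{eq:lieb}
  \tr Y^{1-s}\,\cE^*(L)\,X^s\,\cE^*(L)^\dagger
     \le\tr\cE(Y)^{1-s}\,L\,\cE(X)^s\,L^\dagger .
\end{equation}
(For $s=0,1$ this is the Kadison-Schwarz inequality.) Write
$\Ad_L(Y)=LYL^\dagger$, and let $\cC(S)$ be the cone of completely positive
maps $\cL(A)\to\cL(A)$ that vanish on $S^\perp$. These are the completely
positive maps whose adjoint has range in $S$.

\begin{definition}
\label{def:theta}
An operator $X\ge0$ on $A$ is \emph{$s$-admissible} for $S$ if
\begin{equation}
\label{eq:adm}
  \sum_i|\tr XL_i|^2\le\tr X^{1-s}\Lambda(X^s)
  \quad\text{for all }\Lambda=\sum_i\Ad_{L_i}\in\cC(S).
\end{equation}
We put
\[
  \ell_s(S):=\max\{\tr X: X\text{ is $s$-admissible for }S\},\qquad
  \cth_s(S):=\sup_n\ell_s\bigl(S^{\ox n}\bigr)^{1/n}.
\]
\end{definition}

The admissible operators form a closed set, which is convex by Lieb's
theorem. It plays the role of the theta body of Gr\"otschel, Lov\'asz and
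Schrijver~\cite{GLS}; for a different non-commutative theta body
see~\cite{BTW}. Every state is admissible, by the Cauchy-Schwarz inequality,
so the positive definite admissible operators are dense in this set. With
$d=|A|$, the map $\Lambda(Y)=(\tr Y)\one$ gives
$(\tr X)^2/d\le\tr X^2\le\tr X^s\tr X^{1-s}\le d\tr X$. Thus
\begin{equation}
\label{eq:trivial}
  1\le\ell_s(S)\le d^2 .
\end{equation}

\begin{lemma}
\label{lem:primal}
An operator $X>0$ is $s$-admissible iff there is a Hermitian
$T\in S^\perp\ox\cL(A')$ with
\begin{equation}
\label{eq:primal}
  X^s\ox\bigl(X^{-1-s}\bigr)^\top+T\ge\Phi .
\end{equation}
Consequently, $\ell_s(S_1\ox S_2)\ge\ell_s(S_1)\ell_s(S_2)$ and
$\ell_s(S_1\oplus S_2)\ge\ell_s(S_1)+\ell_s(S_2)$.
\end{lemma}
\begin{pf}
As $\Lambda=\sum_i\Ad_{L_i}$ runs over the completely positive maps, its Choi
matrix $Y_\Lambda=(\Lambda^*\ox\id)\Phi$ runs over all positive semidefinite
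operators, and
\begin{equation}
\label{eq:choi}
  \tr Y_\Lambda(B\ox C^\top)=\tr C\Lambda(B),\qquad
  \tr Y_\Lambda\Phi=\sum_i|\tr L_i|^2 .
\end{equation}
So $\Lambda\in\cC(S)$ iff $Y_\Lambda$ is orthogonal to $S^\perp\ox\cL(A')$.
The Hermitian part of this subspace meets the positive cone only in $0$, so
the sum of the two is a closed cone. By the bipolar theorem, $T$ exists iff
\begin{equation}
\label{eq:adm2}
  \sum_i|\tr L_i|^2\le\tr X^{-1-s}\Lambda(X^s)
  \quad\text{for all }\Lambda\in\cC(S).
\end{equation}
The bijection $\Lambda\mapsto\Ad_X\circ\Lambda$ of $\cC(S)$ turns this into
(\ref{eq:adm}).

Given solutions $(X_1,T_1)$ and $(X_2,T_2)$, the tensor product of the two
inequalities (\ref{eq:primal}) shows that $X_1\ox X_2$ is admissible for
$S_1\ox S_2$. For $X_1\oplus X_2$ take
$T=T_1+T_2+\ketbra{\Phi_1}{\Phi_2}+\ketbra{\Phi_2}{\Phi_1}$, where
$\ket{\Phi}=\ket{\Phi_1}+\ket{\Phi_2}$.
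\end{pf}

In particular, the supremum defining $\cth_s$ is a limit. The lemma also
shows how our definition deforms (\ref{eq:dsw}). The vector
$\ket{\psi}=(X^{1/2}\ox\one)\ket{\Phi}$ has squared length $\tr X$, and after
a conjugation on $A'$, (\ref{eq:primal}) reads
$X^s\ox(X^{-s})^\top+T'\ge\proj{\psi}$. The identity in $\one+T$ has been
replaced by the $s$-th power of the modular operator of $\psi$.

\begin{lemma}
\label{lem:mono}
If $S_1\le_*S_2$, then $\ell_s(S_1)\le\ell_s(S_2)$. In particular,
$\calpha(S)\le\ell_s(S)$.
\end{lemma}
\begin{pf}
Let $\rho$ and $\cE=\sum_j\Ad_{E_j}$ satisfy (\ref{eq:hom}). Assume first
$s>0$, and let $\omega=\sum_aw_a\proj{a}$ be the state proportional to
$\rho^{1/s}$. For $X$ admissible for $S_1$, we show that
$X'=\cE(X\ox\omega)$, which has the same trace, is admissible for $S_2$.

Take $\Lambda=\sum_i\Ad_{L_i}\in\cC(S_2)$ and put $M_i=\cE^*(L_i)$. For
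$T\in S_1^\perp$,
\[
  \sum_iM_i(T\ox\rho)M_i^\dagger
   =\sum_{jk}E_j^\dagger\,\Lambda\bigl(E_j(T\ox\rho)E_k^\dagger\bigr)E_k=0 .
\]
Therefore $\cC(S_1)$ contains the map
\[
  \Lambda'(Y)=\sum_i\tr_{A_0}\bigl[(\one\ox\omega^{1-s})
                   M_i(Y\ox\omega^s)M_i^\dagger\bigr],
\]
which has Kraus operators $L_{iab}=w_a^{(1-s)/2}w_b^{s/2}\bra{a}M_i\ket{b}$.
Now $\tr X'L_i=\sum_a\sqrt{w_a}\,\tr XL_{iaa}$. Using in turn Cauchy-Schwarz,
the admissibility of $X$, and (\ref{eq:lieb}),
\[
\begin{split}
  \sum_i|\tr X'L_i|^2&\le\sum_{ia}|\tr XL_{iaa}|^2
       \le\tr X^{1-s}\Lambda'(X^s)\\
    &=\sum_i\tr(X\ox\omega)^{1-s}M_i(X\ox\omega)^sM_i^\dagger
       \le\tr X'^{1-s}\Lambda(X'^s).
\end{split}
\]
For $s=0$, let $\omega$ project onto an eigenvector of $\rho$ with largest
eigenvalue, and use $\rho/\|\rho\|$ in place of $\omega^s$ in the definition
of $\Lambda'$. The same chain holds, with the equality replaced by $\le$
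because $\rho/\|\rho\|\le\one$.

Finally, $\ell_s(D_N)\ge N$ by Lemma~\ref{lem:primal}, which gives the bound
on $\calpha$.
\end{pf}

\section{Dual formulation and other properties}
\label{sec:dual}

So far we could only bound $\cth_s$ from below. To bound it from above we
need certificates that survive tensor products. For a completely positive map
$\Lambda$ let
\[
  \|\Lambda\|_{(s)}:=\max_{\rho,\sigma\text{ states}}
                        \tr\sigma^{1-s}\Lambda(\rho^s).
\]
In terms of Schatten norms, this is the least $c$ with
$\|\Lambda(Y)\|_{1/s}\le c\|Y\|_{1/s}$ for all $Y\ge0$, so it is
submultiplicative under composition. Applying (\ref{eq:lieb}) to a partial
trace gives $\|\Lambda\ox\id\|_{(s)}\le\|\Lambda\|_{(s)}$. Hence it is also
submultiplicative under tensor products, as is known from~\cite{DJKR}. We
write $\Lambda\succeq\Gamma$ if $\Lambda-\Gamma$ is completely positive.

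\begin{definition}
\label{def:upper}
For $H>0$ let
$\Lambda_H:=\Ad_{H^{(1+s)/2}}\circ\,\Lambda\circ\Ad_{H^{-s/2}}$, and put
\[
  u_s(S):=\inf\bigl\{\|\Lambda_H\|_{(s)}:
            \Lambda\in\cC(S),\ \Lambda\succeq\id,\ H\ge\one\bigr\}.
\]
\end{definition}

This quantity satisfies
\begin{equation}
\label{eq:sub}
  u_s(S_1\ox S_2)\le u_s(S_1)u_s(S_2),\qquad
  u_s(S_1\oplus\dots\oplus S_k)\le k\max_iu_s(S_i).
\end{equation}
For the first inequality, tensor the feasible pairs. For the second, take
$H=\bigoplus_iH_i$ and $\Lambda(Y)=k\bigoplus_i\Lambda_i(P_iYP_i)$, where the
$P_i$ project onto the summands. Here $k\sum_i\Ad_{P_i}\succeq\id$, and the
pinching $\sum_i\Ad_{P_i}$ contracts all Schatten norms.

\begin{theorem}
\label{thm:duality}
For every non-commutative graph $S<\cL(\CC^d)$ and $0\le s\le1$,
\[
  \ell_s(S)\le u_s(S)\le c(d)\,\ell_s(S),\qquad
  c(d):=\bigl(42\log(2d)\bigr)^3 .
\]
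\end{theorem}

We postpone the proof and first draw the consequences, which form our main
result.

\begin{theorem}
\label{thm:main}
Let $0\le s\le1$. For every non-commutative graph $S$,
\begin{equation}
\label{eq:main}
  \calpha(S)\le\cth_s(S)=\inf_nu_s\bigl(S^{\ox n}\bigr)^{1/n}
  \qquad\text{and}\qquad C_{0E}(S)\le\log\cth_s(S).
\end{equation}
The function $\cth_s$ is monotone under $\le_*$, and
\[
  \cth_s(S_1\ox S_2)=\cth_s(S_1)\,\cth_s(S_2),\qquad
  \cth_s(S_1\oplus S_2)=\cth_s(S_1)+\cth_s(S_2).
\]
Moreover $\cth_0=\cth$. If
$S=\operatorname{span}\{\ketbra{x}{y}:x=y\text{ or }x\sim y\}$ for a
classical graph $G$, then $\cth_s(S)=\vartheta(G)$.
\end{theorem}
\begin{pf}
Since $c(d^n)^{1/n}\to1$, the supermultiplicative $\ell_s$ and the
submultiplicative $u_s$ have the same regularisation, which is therefore
multiplicative. With Fekete's lemma and Lemma~\ref{lem:mono} this gives
(\ref{eq:main}) and monotonicity.

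From Lemma~\ref{lem:primal} and (\ref{eq:sub}) we get $\cth_s(D_N)=N$.
Additivity now follows by a binomial expansion familiar from the theory of
asymptotic spectra~\cite{Strassen}. The graph $(S_1\oplus S_2)^{\ox n}$ is
the direct sum of the $n+1$ graphs
$D_{\binom nj}\ox S_1^{\ox j}\ox S_2^{\ox(n-j)}$. Let $M_n$ be the largest of
their values $\binom nj\cth_s(S_1)^j\cth_s(S_2)^{n-j}$, and let
$d=|A_1|+|A_2|$. Monotonicity, (\ref{eq:sub}) and Theorem~\ref{thm:duality}
give
\[
  M_n\le\cth_s(S_1\oplus S_2)^n\le(n+1)\,c(d^n)\,M_n,
\]
and $M_n^{1/n}\to\cth_s(S_1)+\cth_s(S_2)$.

For $s=0$ we have $\|\Lambda_H\|_{(0)}=\|H^{1/2}\Lambda(\one)H^{1/2}\|$,
which is least for $H=\one$. As $\tr_AY_\Lambda=\Lambda(\one)^\top$, the
programme for $u_0$ is the second line of (\ref{eq:dsw}). So $u_0=\cth$, and
hence $\cth_0=\cth$.

For a classical graph we use two forms of $\vartheta(G)$~\cite{Lovasz,DSW}.
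Let $J$ be the all-ones matrix. First, there is $Y\in S$ with $Y\ge J$ and
all diagonal entries $\vartheta(G)$. Entrywise multiplication by $Y$ is a map
$\Lambda\succeq\id$ in $\cC(S)$. It is $\vartheta(G)$ times a unital channel,
and unital channels contract Schatten norms, so $u_s(S)\le\vartheta(G)$.
Second, there are $T\in S^\perp$ and a vector $v$ with $\one+T\ge\proj{v}$
and $\|v\|^2=\vartheta(G)$. By monotonicity we may delete the vertices with
$v_x=0$. With $V=\operatorname{diag}(v_x)$ and $X=VV^\dagger$, we then have
$X^{-1}+V^{-1}T(V^{-1})^\dagger\ge J$. The isometry $\ket{x}\mapsto\ket{xx}$
carries this to a solution of (\ref{eq:primal}), so
$\ell_s(S)\ge\tr X=\vartheta(G)$.
\end{pf}

Note that the single convex programme $\ell_s(S)$ determines $\cth_s(S)$
within a factor $c(d)$, and that $n$ copies reduce the factor to
$c(d^n)^{1/n}$.

\medskip
\begin{pf}[ (of Theorem~\ref{thm:duality})]
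\emph{The first inequality.} Let $X>0$ be admissible, and let $(\Lambda,H)$
be feasible with $\nu=\|\Lambda_H\|_{(s)}$. Put $\Omega=\Lambda(X^s)\ge X^s$
and $L=X^{1+s}\Omega^{-1}$. The map $\Ad_L\circ\,\Lambda\in\cC(S)$ has $L$
among its Kraus operators, so (\ref{eq:adm2}) gives $(\tr L)^2\le\tr L$. That
is,
\[
  \bigl\|\Omega^{-1/2}X^{(1+s)/2}\bigr\|_2^2=\tr L\le1 .
\]
The Araki-Lieb-Thirring inequality~\cite{Araki} says that
$g(r)=\tr(H^{r/2}X^rH^{r/2})^{1/r}$ is non-decreasing in $r>0$. Let
$m=g(1)=\tr HX$. Then $\|H^{s/2}X^sH^{s/2}\|_{1/s}\le m^s$ (trivially so for
$s=0$), and applying $\Lambda_H$ we get
$\|H^{(1+s)/2}\Omega H^{(1+s)/2}\|_{1/s}\le\nu m^s$. By $g(1)\le g(1+s)$ and
H\"older's inequality,
\[
\begin{split}
  m^{1+s}&\le\bigl\|H^{(1+s)/2}X^{(1+s)/2}\bigr\|_{2/(1+s)}^2\\
         &\le\bigl\|H^{(1+s)/2}\Omega^{1/2}\bigr\|_{2/s}^2\,
             \bigl\|\Omega^{-1/2}X^{(1+s)/2}\bigr\|_2^2\le\nu m^s .
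\end{split}
\]
Hence $\tr X\le m\le\nu$.

\smallskip
\emph{A minimax certificate.} For the second inequality write
$\ell=\ell_s(S)$. The pairs $(G,\Gamma)$ with $G\in\cL(A)$, $\Gamma\in\cC(S)$
and $\Gamma\succeq\Ad_G$ form a convex set. The function
\[
  h(\rho;G,\Gamma)=\tr\rho(G+G^\dagger)-\tr\rho^{1-s}\Gamma(\rho^s)
\]
is affine in the pair, and continuous and convex in the state $\rho$. Fix
$\rho$ and let $t=3\ell/2$. As $t\rho$ is not admissible, some
$\Gamma=\sum_i\Ad_{L_i}\in\cC(S)$ has
$\tr\rho^{1-s}\Gamma(\rho^s)<t\sum_i|\tr\rho L_i|^2$. Scale $\Gamma$ so that
the sum is $t^{-2}$, and mix the $L_i$ unitarily so that $\tr\rho L_1=1/t$.
Then $h(\rho;L_1,\Gamma)>1/t$. By Sion's minimax theorem~\cite{Sion}, a
single pair $(G,\Gamma)$ has $h\ge1/(2\ell)$ for all states. For this pair,
\begin{equation}
\label{eq:cert}
  G+G^\dagger\ge\frac{\one}{2\ell},\qquad
  \tr Y^{1-s}\Gamma(Y^s)\le2\operatorname{Re}\tr YG\quad\text{for all }Y\ge0.
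\end{equation}
Taking $Y=\one$ gives $\|G\|_2^2\le\tr\Gamma(\one)\le2\sqrt d\,\|G\|_2$. So
the singular values of $G$ lie between $1/(4\ell)$ and $2\sqrt d$.

We must replace $G$, which need not be normal, by a positive weight. Round
the eigenvalues of $|G|=(G^\dagger G)^{1/2}$ up to powers of two. The result
has a spectral decomposition $P=\sum_{i=1}^rp_i\Pi_i$, commutes with $|G|$,
and satisfies $|G|\le P\le2|G|$. By (\ref{eq:trivial}),
$r\le2+\log(8d^{5/2})\le5\log(2d)$. Put $B=G^{-1}$, and
\[
  \Lambda=\Ad_B\circ\,\Gamma,\qquad H=4\ell P .
\]
This pair is feasible for $u_s(S)$, and
$\Lambda_H=4\ell\,\Ad_C\circ\,\Gamma'$, where
\[
  C=P^{(1+s)/2}BP^{(1-s)/2},\qquad
  \Gamma'=\Ad_{P^{-(1-s)/2}}\circ\,\Gamma\circ\Ad_{P^{-s/2}} .
\]

\smallskip
\emph{The norm of $\Gamma'$.} For states $\rho,\sigma$ let
$Z=r\sum_i\Pi_i(\rho+\sigma)\Pi_i$. It commutes with $P$, has trace $2r$, and
dominates $\rho$ and $\sigma$ by the pinching inequality~\cite{Hayashi}.
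Operator monotonicity of the powers and (\ref{eq:cert}), with $Y=P^{-1}Z$,
give
\[
  \tr\sigma^{1-s}\Gamma'(\rho^s)\le\tr Z^{1-s}\Gamma'(Z^s)
   =\tr Y^{1-s}\Gamma(Y^s)\le2\,\|GP^{-1}\|\tr Z\le4r .
\]

\smallskip
\emph{The norm of $C$.} By the polar decomposition of $G$,
$\|\Pi_iB\|\le2/p_i$. So $\|\Pi_iC\Pi_j\|\le2$ whenever $p_i\ge p_j$. For the
remaining blocks, observe that $B+B^\dagger=B(G+G^\dagger)B^\dagger\ge0$. Its
diagonal blocks have norm at most $4/p_i$, so by positivity
$\|\Pi_i(B+B^\dagger)\Pi_j\|\le4/\sqrt{p_ip_j}$. If $p_i<p_j$, this yields
\[
  \|\Pi_iB\Pi_j\|\le\frac4{\sqrt{p_ip_j}}+\|\Pi_jB\Pi_i\|
                 \le\frac6{\sqrt{p_ip_j}},
\]
while $p_i^{(1+s)/2}p_j^{(1-s)/2}\le\sqrt{p_ip_j}$. Thus every block of $C$
has norm at most $6$, and $\|C\|\le6r$.

Altogether,
$u_s(S)\le4\ell\cdot36r^2\cdot4r\le72000\,\ell\log^3(2d)\le c(d)\,\ell$.
\end{pf}

Giving up the weight $H$ leaves a weaker bound which needs no regularisation.

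\begin{proposition}
\label{prop:index}
For $0\le s\le1$, the convex programme
\[
  \iota_s(S):=\min\bigl\{\|\Lambda\|_{(s)}:
                    \Lambda\in\cC(S),\ \Lambda\succeq\id\bigr\}\ge\cth_s(S)
\]
is multiplicative. For $s=0,\frac12,1$ it is a semidefinite programme.
\end{proposition}
\begin{pf}
Submultiplicativity follows as in (\ref{eq:sub}). By the theorems of Lieb and
Sion and by (\ref{eq:choi}), there are states $\rho,\sigma$ such that, with
$W=\rho^s\ox(\sigma^{1-s})^\top$,
\[
\begin{split}
  \iota_s(S)&=\inf\{\tr YW:Y\in S\ox\cL(A'),\ Y\ge\Phi\}\\
            &=\max\{\tr\Phi Z:Z\ge0,\ Z-W\in S^\perp\ox\cL(A')\}.
\end{split}
\]
The second line is semidefinite duality, $Y=(|A|+1)\one$ being strictly
feasible. Take such $W_i$ and optimal $Z_i$ for two graphs $S_i$. Every
feasible $\Lambda$ for $S_1\ox S_2$ then has
\[
  \|\Lambda\|_{(s)}\ge\tr Y_\Lambda(W_1\ox W_2)=\tr Y_\Lambda(Z_1\ox Z_2)
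     \ge\iota_s(S_1)\iota_s(S_2).
\]
For $s=0$ and $s=1$ the objective is $\|\Lambda(\one)\|$ and
$\|\Lambda^*(\one)\|$, respectively. For $s=\frac12$ it is the operator norm
of $\Lambda$ on Hilbert-Schmidt space, because the positive map
$\Lambda^*\Lambda$ has a positive semidefinite eigenvector for its largest
eigenvalue.
\end{pf}

The two extreme cases are known: $\iota_0=\cth$, and $\iota_1$ is the
CP-index of the inclusion $S<\cL(A)$, which Araiza, Griffin and
Sinclair~\cite{AGS} introduced as a multiplicative invariant of operator
systems.

\medskip
It remains to identify $\cth_1$. For $E:A\to B$ write
$\ket{E}=(\one\ox E)\ket{\Phi}\in A\ox B$. Duan and Wang~\cite{DuanWang} (see
also~\cite[Eqs.~(3), (5)]{LiLi}) proved that
$C_{0NS}(K)=\lim\frac1n\log\widehat\Upsilon(K^{\ox n})$, where
\begin{equation}
\label{eq:upsilon}
\begin{split}
  \widehat\Upsilon(K)=\max\ \tr X\quad\text{s.t.}\quad
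     &0\le U\le X^\top\ox\one_B,\quad\tr_AU\le\one_B,\\
     &U\ket{E}=\ket{EX}\ \text{ for all }E\in K .
\end{split}
\end{equation}
(The last constraint says that $X^\top\ox\one-U$ vanishes on the support of
the channel's Choi matrix.) Duan and Winter~\cite{DW} showed that
$\log\vartheta(G)$ is the least value of $C_{0NS}$ among classical-quantum
channels with confusability graph $G$. The following is an analogue for all
non-commutative graphs.

\begin{theorem}
\label{thm:ns}
For every non-commutative graph, $\log\cth_1(S)=C_{NS}(S)$.
\end{theorem}
\begin{pf}
Let $K^\dagger K\subset S$ and let $X>0$ be $1$-admissible. Choose a basis
$E_j$ of $K$ with $\tr E_j^\dagger E_kX=\delta_{jk}$, and put
$U=\sum_j\proj{E_jX}$. The vectors $\ket{E_jX^{1/2}}$ are orthonormal, so
$U\le X^\top\ox\one$; also $U\ket{E_k}=\ket{E_kX}$. To bound $\tr_AU$, extend
an arbitrary unit vector $\ket{0}$ to an orthonormal basis $\{\ket{b}\}$ of
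$B$. With $\ket{w_j}=XE_j^\dagger\ket{0}$ we have
$q:=\bra{0}\tr_AU\ket{0}=\sum_j\|w_j\|^2$. The operators
$L_b=\sum_j\ketbra{w_j}{b}E_j$ are Kraus operators of
\[
  \Lambda(Y)=\sum_{jk}\tr\bigl(E_k^\dagger E_jY\bigr)\ketbra{w_j}{w_k},
\]
which lies in $\cC(S)$. Since $\tr XL_0=q=\tr\Lambda(X)$, admissibility gives
$q^2\le q$. So $(X,U)$ is feasible, and $\ell_1(S)\le\widehat\Upsilon(K)$.
Applied to tensor powers, this proves $\log\cth_1(S)\le C_{NS}(S)$.

Conversely, let $(\Lambda,H)$ be feasible for $u_1(S)$ with value $\nu$, so
that $\Lambda^*(H^2)\le\nu H$. Choose Kraus operators $L_0=\one,L_1,\dots$ of
$\Lambda$, and for an orthonormal basis $\{\ket{j}\}$ of $A$ put
$E_j=\sum_b\ketbra{b}{j}HL_b$ and $R_j=\ketbra{0}{j}$. Then
\[
  E_j^\dagger E_k=\Lambda^*\bigl(H\ketbra{j}{k}H\bigr)\in S,\qquad
  \sum_jE_j^\dagger E_j\le\nu H,\qquad \sum_jR_j^\dagger E_j=H .
\]
For small $\epsilon>0$, complete the $\epsilon E_j$ to a channel by the Kraus
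operator $(\one-\epsilon^2\sum_jE_j^\dagger E_j)^{1/2}$, mapping into a new
orthogonal summand of the output. Its Kraus space has $K^\dagger K\subset S$.
For $(X,U)$ feasible in (\ref{eq:upsilon}), Cauchy-Schwarz gives
\[
  (\tr HX)^2=\Bigl|\sum_j\bra{R_j}U\ket{E_j}\Bigr|^2
    \le\bra{0}\tr_AU\ket{0}\sum_j\tr E_j^\dagger E_jX\le\nu\tr HX .
\]
Thus $\tr X\le\tr HX\le\nu$. The same argument with tensor products of the
$E_j$ and of the $R_j$ gives $\widehat\Upsilon(K^{\ox n})\le\nu^n$, so
$C_{0NS}(K)\le\log\nu$. Now replace $S$ by its tensor powers and use
(\ref{eq:main}).
\end{pf}

\section{Applications and discussion}
\label{sec:apps}

We have now proved (\ref{eq:summary}), and our first task is to show that the
intermediate values of $s$ matter. The idea is to build $S^\perp$ from a
Hermitian operator whose positive and negative parts have equal size in just
one Schatten norm. For $n\ge2$ let $P$ and $Q$ be complementary projections
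on $\CC^{n+1}$, of ranks $n$ and $1$. Define
$S_{s,n}<\cL(\CC^{n+1}\ox\CC^{n+1})$ by
\[
  S_{s,n}^\perp=\operatorname{span}\bigl\{\ketbra{i}{j}\ox\Delta:i\ne j\bigr\},
  \qquad\Delta=n^{-s}P-Q .
\]

\begin{theorem}
\label{thm:examples}
Let $s,t\in[0,1]$, $n\ge2$ and $\kappa=n^{|t-s|/(1+t)}$. Then
\[
  1+\frac12\Bigl(\kappa+\frac1\kappa\Bigr)\le\cth_t(S_{s,n})\le2\kappa .
\]
Hence $C_{0E}(S_{s,n})=\log\cth_s(S_{s,n})=1$, whereas for every $t\ne s$ the
value $\cth_t(S_{s,n})$ exceeds $2$ and tends to infinity with $n$.
\end{theorem}
\begin{pf}
Let $\gamma=n^{(t-s)/(1+t)}$, so that $\kappa=\max\{\gamma,1/\gamma\}\le n$.
The map
\[
  \Gamma(Y)=n^{s-1}(\tr PY)\,Q+n^{-s}(\tr QY)\,P
\]
sends $\Delta$ to $-\Delta$, so $\Lambda=\id\ox(\id+\Gamma)$ is feasible. The
two terms of $\Gamma$ have $\|\cdot\|_{(t)}$ equal to $\gamma^{-1-t}$ and
$\gamma^{1+t}$. Take $H=\one\ox(h_PP+h_QQ)$ with $h_Q/h_P=\gamma$ and
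$\min\{h_P,h_Q\}=1$. After weighting, these two norms become
\[
  \gamma^{-1-t}h_Q^{1+t}h_P^{-t}=h_P\qquad\text{and}\qquad
  \gamma^{1+t}h_P^{1+t}h_Q^{-t}=h_Q .
\]
The terms read different diagonal blocks and have orthogonal outputs, so
their sum has norm at most $\max\{h_P,h_Q\}=\kappa$. The identity map becomes
$\Ad_{H^{1/2}}$, also of norm $\kappa$. Thus $u_t(S_{s,n})\le2\kappa$.

For the lower bound take $X=\one\ox(xP+yQ)$ with $x,y>0$ and $nx=\gamma y$,
so that $n^{-s}(y/x)^t=\gamma$. Let $R=\frac1n\sum_{i\ne j}\ketbra{ii}{jj}$
act on the first tensor factors of $A$ and $A'$. Its eigenvalues are $1$, $0$
and $-1/n$, and it fixes $\sum_i\ket{ii}$. Put
\[
  T=R\ox\Delta\ox\bigl(y^tx^{-1-t}P-n^sx^ty^{-1-t}Q\bigr)^\top .
\]
With respect to $P$ and $Q$ on the second factors, the operator
$Z=X^t\ox(X^{-1-t})^\top+T$ is block diagonal, with $PP$, $QQ$, $QP$ and $PQ$
blocks
\[
  x^{-1}(\one+\gamma R),\quad y^{-1}(\one+R/\gamma),\quad
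  y^tx^{-1-t}(\one-R),\quad x^ty^{-1-t}(\one-R).
\]
All are positive semidefinite, since $\kappa\le n$. The vector $\ket{\Phi}$
is a sum of two orthogonal eigenvectors of $Z$, with squared lengths
$(n+1)n$ and $n+1$, and eigenvalues $(1+\gamma)/x$ and $(1+1/\gamma)/y$.
Hence $Z\ge\Phi$ iff
\[
  (n+1)\Bigl(\frac{nx}{1+\gamma}+\frac{\gamma y}{1+\gamma}\Bigr)
     =\frac{2\gamma(n+1)y}{1+\gamma}\le1 .
\]
With equality here, $\tr X=(n+1)(1+\gamma)y=(1+\gamma)^2/(2\gamma)$, which is
the claimed bound. Finally $C_{0E}\ge1$, because $S_{s,n}^\perp\ne0$.
\end{pf}

For example, $S=S_{1/2,n}$ has
\[
  C_{0E}(S)=1,\qquad\log\cth(S)\ge\tfrac12\log n-1,\qquad
  C_{NS}(S)\ge\tfrac14\log n-1 .
\]
As the proof uses $H=\one$ when $t=s$, the semidefinite programme
$\iota_{1/2}$ already finds this capacity.

\medskip
We turn to questions from~\cite[Sec.~VI]{DSW}. Duan, Severini and Winter
proved $\galpha(S)\le1+\dim S^\perp$ for one use of the channel, and asked
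whether $\widehat C_{0E}(S)\le\log(1+\dim S^\perp)$. They also asked whether
$\calpha$ and $\galpha$ lead to the same capacity. Their test case was
$S^\perp=\CC\Delta$, for which they left even $\calpha(S\ox S)$ undetermined.
For $C_{0E}$ the inequality is true.

\begin{theorem}
\label{thm:dim}
Every non-commutative graph satisfies $\iota_1(S)\le1+\dim S^\perp$, and
hence
\[
  C_{0E}(S)\le\log\bigl(1+\dim S^\perp\bigr).
\]
For each value of $\dim S^\perp$ there is a graph attaining equality. If
$\dim S^\perp=1$, then $\calpha(S^{\ox n})=2^n$ for all $n$.
\end{theorem}
\begin{pf}
The Hermitian part of $S^\perp$ has real dimension $k=\dim S^\perp$; give it
the trace norm. By Auerbach's lemma~\cite{LT}, it has a basis
$T_1,\dots,T_k$ of unit vectors whose dual functionals have norm one. By
Hahn-Banach, there are Hermitian $Z_i$ with $\|Z_i\|\le1$ and
$\tr Z_iT_j=\delta_{ij}$. The positive and negative parts $T_i^\pm$ have
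trace $\frac12$, since $T_i$ is traceless. The map
\[
  \Gamma(Y)=\sum_{i=1}^k\Bigl(\tr\bigl[(\one+Z_i)Y\bigr]\,T_i^-
                             +\tr\bigl[(\one-Z_i)Y\bigr]\,T_i^+\Bigr)
\]
is completely positive, with $\Gamma(T_j)=-T_j$ and $\tr\Gamma(Y)=k\tr Y$. So
$\id+\Gamma$ is feasible for $\iota_1(S)$, with value $1+k$.

For equality, let $S^\perp$ be the traceless diagonal matrices on
$\CC^{k+1}$, and take as $F_m$ the $k+1$ powers of the diagonal unitary with
entries $e^{2\pi ij/(k+1)}$. For $k=1$ we have
$2^n\le\calpha(S^{\ox n})\le\cth_1(S)^n\le2^n$.
\end{pf}

For $\widehat C_{0E}$, however, the inequality is false. This and our last
result rest on one construction. In $\CC^N$, $N\ge2$, put
\[
  \ket{w}=\frac1N\sum_m\ket{m},\qquad\ket{v_m}=\ket{m}-\ket{w},\qquad
  V_m=\proj{v_m}.
\]
The $v_m$ span the orthogonal complement of $w$, and
$\langle v_m|v_{m'}\rangle=\delta_{mm'}-1/N$.

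\begin{lemma}
\label{lem:gadget}
Let $\Delta=\one_a\oplus(-\mu\one_b)$ with $\mu>0$. Suppose there are unit
vectors $\xi_1,\dots,\xi_N$ with $\ketbra{\xi_m}{\xi_{m'}}\ox\Delta\in S^\perp$
for $m\ne m'$. Then for arbitrary $\tau_1,\dots,\tau_N\ge0$ on a common space,
the family
\[
  (\tau_m\ox\one_a)\oplus(\mu N\,V_m\ox\tau_m\ox\one_b)
\]
is realisable in $S$.
\end{lemma}
\begin{pf}
Take
\[
  F_{mj}=\ket{\xi_m}\ox\Bigl[\bigl(\bra{j}\sqrt{\tau_m}\ox\one_a\bigr)\oplus
     \bigl(\sqrt{\mu N}\,\bra{v_m}\ox\bra{j}\sqrt{\tau_m}\ox\one_b\bigr)\Bigr].
\]
Then $\sum_jF_{mj}^\dagger F_{mj}$ is as stated, and for $m\ne m'$,
$F_{mj}F_{m'k}^\dagger=\bra{j}\sqrt{\tau_m}\sqrt{\tau_{m'}}\ket{k}\,
\ketbra{\xi_m}{\xi_{m'}}\ox\Delta$.
\end{pf}

\begin{proposition}
\label{prop:generalised}
Let $d\ge2$ and $S^\perp=\CC\,\operatorname{diag}(d-1,-1,\dots,-1)<\cL(\CC^d)$.
Then $C_{0E}(S)=1$, but $\widehat C_{0E}(S)=\log d$.
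\end{proposition}
\begin{pf}
The first claim is part of Theorem~\ref{thm:dim}. Let $S'$ be any graph,
$L=\galpha(S')$ and $N=(L-1)d+2$. Apply Lemma~\ref{lem:gadget} with
$a=\mu=d-1$, $b=1$ and scalars $\xi_m=\tau_m=1$. It yields a family of $N$
operators of rank $d$, realisable in $S$, on a space of dimension
$(d-1)+(N-1)=Ld$. Conjugate it by $L$ independent Haar-random unitaries to
get families $(\tau_{xm})_m$, $x=1,\dots,L$. Almost surely
$\sum_x\tau_{xm}>0$ for every $m$. By Lemma~\ref{lem:rules}(d), with positive
definite $\sigma_x$, we get $\galpha(S'\ox S)\ge N$. Induction from $S'=\CC$
gives $\galpha(S^{\ox n})-1\ge1+d+\dots+d^{n-1}$.

Conversely, $S^\perp$ has zero diagonal in the Fourier basis, so
$(S^{\ox n})^\perp$ has zero diagonal in the product basis $\{\ket{x}\}$.
Realise $N$ positive definite operators on $A_0$ in $S^{\ox n}$. The spaces
$\operatorname{span}_jF_{mj}^\dagger\ket{x}$ are mutually orthogonal for
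fixed $x$, and span $A_0$ for fixed $m$. Summing their dimensions gives
$N|A_0|\le d^n|A_0|$.
\end{pf}

Finally, an infimum of multiplicative functions is typically not
multiplicative. If (\ref{eq:summary}) reflects the behaviour of the capacity,
then two channels that are limited by different values of $s$ should help
each other. They do. That $C_{0E}$ is not additive is known from~\cite{Li};
here each channel alone has the least possible positive capacity.

\begin{theorem}
\label{thm:nonadd}
Let $N\ge5$, $S_1=S_{0,N^4}$ and $S_2=S_{1,N^2}$. Then
\[
  C_{0E}(S_1)=C_{0E}(S_2)=1,\qquad C_{0E}(S_1\ox S_2)\ge\log\lfloor N/5\rfloor .
\]
Moreover, $S=S_1\oplus S_1\oplus S_2\oplus S_2\oplus\CC$ satisfies
\[
  N\le\calpha(S)\le2^{C_{0E}(S)}\le\cth_{1/3}(S)\le8N+1,\qquad
  \min\bigl\{\cth(S),2^{C_{NS}(S)}\bigr\}\ge N^2 .
\]
\end{theorem}
\begin{pf}
The individual capacities are given by Theorem~\ref{thm:examples}. At
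$t=\frac13$ both graphs have $\kappa=N$. At $t=0$ the second has
$\kappa=N^2$, and at $t=1$ the first has. By additivity and
Theorem~\ref{thm:ns}, this gives the estimates for $\cth_{1/3}(S)$, $\cth(S)$
and $C_{NS}(S)$. It remains to construct the codes.

The vectors $v_m+w=\ket{m}$ and $v_m-w$ form two orthonormal bases of
$\CC^N$. Their projections $\Pi_m^\pm$ satisfy
$\frac12(\Pi_m^++\Pi_m^-)=V_m+\proj{w}$. Apply Lemma~\ref{lem:gadget} to
$S_i$ twice, with $\xi_m=\ket{m}$ and $\tau_m=\frac12(\one-\Pi_m^\pm)$. For
the minus sign, turn $\Pi_m^-$ into $\Pi_m^+$ in the second direct summand by
a fixed unitary. Adding the two families shows that
\[
  (A_m\ox\one_a)\oplus(\mu N\,B_m\ox\one_b),\qquad
  A_m=\one-\proj{w}-V_m,\quad B_m=V_m\ox(\one-\Pi_m^+),
\]
is realisable in $S_i\oplus S_i$. For $S_1$ we use $(a,b,\mu)=(N^4,1,1)$. For
$S_2$ we change the sign of $\Delta$, use $(a,b,\mu)=(1,N^2,N^{-2})$, tensor
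with $N\one_N$ and exchange the summands. The resulting families are
\[
  (A_m\ox\one_{N^4})\oplus NB_m\qquad\text{and}\qquad
  (B_m\ox\one_{N^3})\oplus N(A_m\ox\one_N).
\]
With $\sigma=\one_{N^3}\oplus N\one_1$, their sum is
\[
  (A_m\ox\one_N+B_m)\ox\sigma
    =\bigl[(\one-\proj{w})\ox\one_N-V_m\ox\Pi_m^+\bigr]\ox\sigma .
\]
The operators $V_m\ox\Pi_m^+\ox\sigma$ have orthogonal supports, so they are
realisable in $\CC$. Adding them gives a constant non-zero family, and
$\calpha(S)\ge N$.

This constant family is a sum of five families, each realisable in
$S_1\ox S_2$. Suppose a graph $S'$ has a code with $5j$ messages. Split them
into $j$ groups of five, and let each group carry these five families for its
own set of $N$ new messages, and zero operators for all others.
Lemma~\ref{lem:rules}(d) gives
$\calpha(S'\ox S_1\ox S_2)\ge jN\ge5j\lfloor N/5\rfloor$. Starting from
$\calpha\bigl((S_1\ox S_2)^{\ox2}\bigr)\ge16\ge5$ and iterating proves the
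bound on $C_{0E}(S_1\ox S_2)$.
\end{pf}

So the improvement is not limited to channels of small capacity. On the
graphs $S$ above, our bound is within $\log9$ bits of the truth, while both
earlier bounds are asymptotically at least twice the capacity.

\section{A complete set of bounds?}
\label{sec:end}

The family $\cth_s$ does not determine $C_{0E}$ in general, since it
collapses to $\vartheta$ on classical graphs, where Li's bound~\cite{Li} can
be smaller. We end with some questions on how much is still missing.

\begin{itemize}
\item Li's parameter comes from relaxing a positivity constraint, and ours
from the spectrum of the shared state. Is there a family of multiplicative
bounds on non-commutative graphs that contains both?

\item For $s>0$ we have only a regularised formula for $\cth_s$, with an
explicit rate of convergence. Is there a single-letter one?

\item The range $s\le1$ is imposed by Lieb's theorem, but the state
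proportional to $\rho^{1/s}$ makes sense beyond it. Do larger $s$ give further
bounds?

\item Is $\cth_s$ minimal, in the sense that no other multiplicative upper
bound on $\calpha$ lies below it on all non-commutative graphs?
\end{itemize}

\end{document}
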